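# A Menger Dichotomy for Loop-Free Policy-Constrained Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*— Menger's theorem says that a connection that is hard to cut has many disjoint routes. We determine which finite-state routing policies preserve this principle when routes must be loop-free. The network is a directed graph with labeled links, and the policy is a regular language. We treat node-disjoint routes that repeat no node, and link-disjoint routes that repeat no link. In each case, either the minimum policy cut is always bounded by a polynomial in the maximum number of disjoint routes, or there are networks of size $O(k^2)$ that need $k/2$ failures to disconnect but contain no two disjoint routes. The polynomial depends on the policy. The dividing line is an explicit, decidable condition. Unless P = NP, a policy is on the good side exactly when the existence of a single loop-free route can be decided in polynomial time.**

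## I. Introduction

The robustness of a connection is usually measured in one of two ways: by the number of failures needed to destroy it, or by the number of disjoint routes that can be set up in advance. Without routing policy, Menger's theorem makes the two numbers equal. With policy, they can differ. Erlebach *et al.* [EHPV05] exhibit a factor of two for valley-free routing. Curtis, McConnell and Massey [CMM07] consider general policies, and identify the loss of Menger's theorem as one of the costs of enforcing policy on every packet. This raises the question of which policies merely weaken the theorem and which destroy it.

As an example, label a link $u$ if it leads to a provider, $p$ if it leads to a peer, and $d$ if it leads to a customer. Valley-free routing is the policy $u^*(p+\varepsilon)d^*$. If the peering link is made mandatory, the policy becomes $u^*pd^*$. Under the first policy, a connection that survives many node failures has many node-disjoint routes. Under the second, it need not have two.

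We answer the question for every regular policy on directed networks, with routes required to be loop-free. That requirement is the main difficulty. The constraint graph of [CMM07] and the automaton product of Klöti *et al.* [KKAD16] represent compliant *walks*, and a compliant walk need not contain a compliant path. Under the policy $\{abbc\}$, for instance, $k$ parallel copies of the walk $s,x,y,x,t$ give $k$ disjoint compliant walks and no compliant simple path. A maximum flow in the constraint graph therefore does not settle the question.

Menger-type theorems are known for particular constraints on simple paths, such as an upper bound [LNP78] or a lower bound [MN84] on length. For parity and group constraints in undirected graphs, half-integral versions are known [CGH+24], [KY24]. Our classification covers all regular constraints in directed graphs. Its dividing line turns out to be one that was found in database theory for a different problem, that of finding one path [BBG13], [MNT20].

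Section II states the result, and Section III proves its negative half. Section IV translates the remaining policies into layered constraint graphs. Section V, which contains the main argument, finds disjoint routes in those graphs.

## II. Loop-Free Policy-Constrained Routing

### A. Policies and Routes

Definition 1: A **network** is a finite directed graph $G$ with links labeled from a finite alphabet, a source $s$, and a destination $t\ne s$. A **policy** is a regular language $L$. We consider two models.

- In the **node model**, there is no link from $s$ to $t$, and the **resources** are the nodes other than $s,t$. A **route** is a simple $s$-$t$ path whose label is in $L$.
- In the **link model**, the resources are the links. A route is an $s$-$t$ walk that repeats no link and whose label is in $L$.

For a family $\mathcal Q$ of routes, $\tau(\mathcal Q)$ is the least number of resources that meet all its members. The **minimum policy cut** $\tau(G)$ is this number for the family of all routes. The maximum number of routes no two of which share a resource is $\nu(G)$.

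We use two facts without comment. The function $\tau$ is subadditive, and a family with $\tau(\mathcal Q)>|X|$ has a member that avoids the set $X$.

Definition 2: A policy $L$ **allows shortcuts** in the node model if there is an $m\geq1$ such that, for all words $u,v,w$ and all nonempty words $e,f$,
$$ue^mvf^mw\in L\quad\Longrightarrow\quad ue^mf^mw\in L. \tag{1}$$
In the link model, (1) is required only when $e$ and $f$ begin with the same letter.

These classes were introduced by Bagan, Bonifati and Groz [BBG13] for simple paths, and by Martens, Niewerth and Trautner [MNT20] for walks without repeated links. In their respective models, they prove the following:

1) For fixed $L$, deciding whether a route exists is in NL if $L$ allows shortcuts, and is NP-complete otherwise.
2) Deciding whether $L$ allows shortcuts is NL-complete given a deterministic automaton, and PSPACE-complete given a regular expression.

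### B. The Dichotomy

Theorem 1: Fix either model and a regular policy $L$.

1) If $L$ allows shortcuts, there are constants $C,d$ such that every network satisfies $\nu(G)\le\tau(G)\le C\,\nu(G)^d$.
2) Otherwise, for every $k$ there is an acyclic network of size $O(k^2)$ with $\nu(G)=1$ and $\tau(G)\ge k/2$.

In graph-theoretic terms, Theorem 1 characterizes the regular languages whose routes have the Erdős–Pósa property. With the results just quoted, it gives the following.

Corollary 1: In either model, it is decidable whether a regular policy admits a bound on $\tau$ in terms of $\nu$. If P $\ne$ NP, it admits one if and only if the existence of a route can be decided in polynomial time.

## III. Limitations of Policies Without Shortcuts

We prove the second part of Theorem 1. The construction labels the triangular grid that is familiar from disjoint-path problems [GVY97]. The choice of labels is analogous to the hardness witnesses of [BBG13].

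Theorem 2: If $L$ does not allow shortcuts, then for every $k$ there is an acyclic network of size $O(k^2)$ with $\nu=1$ and $\tau\ge k/2$.

Proof: Let the minimal automaton of $L$ have $N$ states, and put $m=2\cdot N!$. For every word $e$, the words $e^m$ and $e^{2m}$ act identically on the states. Take a violation of (1) for this $m$, with $e=f$ if possible. Write $E=e^m$ and $F=f^m$.

We claim that no word $uEzFw$ with $z\in\{E,F\}^*$ is in $L$. If $e=f$, such a word acts like $uEFw\notin L$. Otherwise, (1) holds whenever its two repeated words are equal. The sequence of blocks $EzF$ contains an adjacent pair $EF$. Apply (1) to remove everything between the first $E$ and the $E$ of this pair, and everything between the $F$ of this pair and the last $F$. Membership in $L$ would then give $uEFw\in L$. This proves the claim.

Take the points $(x,y)$ with positive integer coordinates and $x+y\le k+1$. Those with $x+y=k+1$ are *corners*. Add the following directed paths:

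- a path labeled $E$ from each point to its right neighbor, and one labeled $F$ to its lower neighbor, when these neighbors exist;
- a path labeled $uE$ from $s$ to each $(1,y)$;
- a path labeled $Fw$ from each $(x,1)$ to $t$.

Expand each corner into a path labeled $v$. In the link model, merge the first links of the two paths leaving each other point; these links have the same label. The network is acyclic. In both models, two routes through the same point share a resource.

Following row $i$ to its corner and then descending gives a route. Each resource lies on at most two of these $k$ routes, so $\tau\ge k/2$.

By the claim, every route visits a corner. Let $P,P'$ be routes starting in rows $i\le i'$. Extend both infinitely to the left and downward. Each then has one point on each diagonal $x-y=\delta$. On each diagonal, subtract the value of $x+y$ on $P$ from its value on $P'$. This difference is even, and changes by at most two between consecutive diagonals. It is nonnegative for very negative $\delta$, and nonpositive where $P$ visits a corner. Hence it vanishes somewhere.

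If the resulting common point is on an extension, the routes have the same first or last grid point. In every case they share a resource, so $\nu=1$. ■

## IV. Layered Constraint Graphs

### A. Tracks and Jumps

The following structure retains what we need from a policy that allows shortcuts. Fix an integer $K\ge1$.

Definition 3: A **layered constraint graph** $D$ has a finite set $V$ of resources and layers $1,\dots,r$. Each layer is **fixed** or **free**, and layer $r$ is fixed. The nodes are some of the pairs $(v,i)$, where $v$ is a resource and $i$ is a layer. Each arc leads from a layer to the next one, or stays inside a free layer. A set $T$ of nodes in layer 1 is designated as the start set.

A **jump** is a move from a node $(v,i)$ to a node $(v,j)$, where $i<j$ and both layers are free. A **track** is a sequence of nodes joined by arcs and jumps, in which two nodes have the same resource only if they are the two ends of a jump. A jump is **supported** if it is immediately followed by $K$ arcs inside its target layer. A **route of $D$** is a track from $T$ to layer $r$ whose jumps are all supported.

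We define $\tau$ and $\nu$ in terms of resources, as before.

Theorem 3: For all $r,K$ there are $C,d$ such that every layered constraint graph with at most $r$ layers satisfies $\tau(D)\le C\,\nu(D)^d$.

Section V proves this theorem. We first show that it implies the first part of Theorem 1.

### B. From Policies to Layers

Suppose that $L$ allows shortcuts. Let its minimal deterministic automaton have $N$ states, and put $K=N^2$. We write $qy$ for the state reached from $q$ by the word $y$, and $L_q$ for the set of words accepted from $q$. A *component* is a strongly connected component of the automaton. A *loop* at $q$ is a nonempty word $e$ with $qe=q$.

The next lemma is a form of the synchronization lemmas of [BBG13] and [MNT20]. We include a proof that covers both models.

Lemma 1: Let $q$ be reachable from $p$. Let $y$ be a word of length at least $K$ such that $qy$ is in the component of $q$. Suppose $p$ has a loop $e$, which in the link model begins with the first letter of $y$. Then $L_{qy}\subseteq L_{py}$. If $p,q$ are in the same component, then $py=qy$.

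Proof: By the pigeonhole principle, $y=y_1gy_2$, where $g$ is a loop at both $py_1$ and $qy_1$. Let $u$ lead from the initial state to $p$, let $v$ lead from $p$ to $q$, and let $h$ lead from $qy_1$ to $q$. Then $f=y_1g^mh$ is a loop at $q$ that begins with the first letter of $y$.

For $z\in L_{qy_1}$, we have $ue^mvf^my_1g^mz\in L$. By (1), $L$ contains
$$ue^mf^my_1g^mz=(ue^my_1)\,g^m\,(hf^{m-1}y_1)\,g^m\,z.$$
A second application gives $ue^my_1g^{2m}z\in L$, so $z\in L_{py_1}$. Thus $L_{qy_1}\subseteq L_{py_1}$, which implies the first assertion.

If $p,q$ are in the same component, choose $u'$ leading from the initial state to $qy_1$, and $v'$ leading from $qy_1$ to $py_1$. For $z\in L_{py_1}$, applying (1) to $u'g^mv'g^mz$ gives $z\in L_{qy_1}$. By minimality, $py_1=qy_1$. ■

Lemma 2: For every network $G$ there are layered constraint graphs $D_1,\dots,D_M$, each with at most $N(K+1)$ layers, such that
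$$\tau(G)\le\sum_i\tau(D_i)\qquad\text{and}\qquad\nu(D_i)\le\nu(G)\ \text{ for all }i.$$
Here $M$ is bounded in terms of $N$.

Proof: View a route as a sequence of distinct resources joined by *steps*, with an initial step from $s$ and a final step to $t$. In the node model, a step is a link and reads its label. In the link model, the step out of a link reads the label of that link, and the initial step reads nothing. A state *fits* a resource $v$ if it has a loop, which in the link model must begin with the label of $v$.

For a route of $G$, record the state on arrival at each resource. The resources whose states lie in a given component are consecutive. If there are more than $K$ of them, put all but the last $K$ in one free layer, marked with that component. Give every other resource its own fixed layer, marked with its state. The resulting sequence of marked layers is a *template*. It has at most $N(K+1)$ layers, so the number of templates is bounded.

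For each template that occurs, construct $D$ as follows. The *states of* $(v,i)$ are the marked state if layer $i$ is fixed, and the states of the marked component that fit $v$ if it is free. The nodes are the pairs that have a state. In the last layer, we keep only those from which a final step leads to acceptance. Wherever Definition 3 permits an arc, include it if some step between the two resources takes a state of its tail to a state of its head. A node of layer 1 is a start node if an initial step reaches one of its states.

Every route of $G$ appears as a route in the graph of its template. This proves the first inequality.

For the second, it suffices to show that the resources of any route of $D$ form a route of $G$. They are distinct and joined by steps, so only the label must be checked.

Consider first an arc inside a free layer, witnessed by a letter $a$ and a state $q$. We claim that $a$ takes *every* state $p$ of the tail to a state of the head. Let $y$ be $a$ followed by a long power of a loop witnessing that $qa$ fits the head. Lemma 1 gives $py=qy$. Hence reading $y$ from $p$ stays in the component, and $pa$ fits the head.

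We now show, by backward induction along the route, that the word remaining at each node is accepted from every state of that node. This is immediate at a node of a fixed layer. For an arc inside a free layer, it follows from the claim. Two cases remain.

- An arc leaves a free layer. The remaining word is accepted from the state witnessing the arc. Its first $K$ letters stay in the component, because of the $K$ fixed layers that follow.
- The route jumps. The remaining word is accepted from a state of the jump's target, which is reachable from the states of its source. Its first $K$ letters stay in the target component, by the claim and because the jump is supported.

In both cases Lemma 1 completes the induction. At the start node, this shows that the label is in $L$. ■

## V. Disjoint Routes in Layered Constraint Graphs

We prove Theorem 3 by simplifying $D$ from its first layer onward. We first rearrange the routes so that they begin along a small set of nearly disjoint tracks, while keeping $\tau$ large. We then reserve those beginnings and recurse on the rest of the graph.

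Throughout this section, $b=rK$. Implied constants depend only on $r,K$, and $n$ is an integer that is sufficiently large in terms of $r,K$.

A node of a track is **early** if it is in a fixed layer, or is among the first $K$ nodes in a layer that the track enters by a jump. It is **late** if it is in a fixed layer, or is among the last $K$ nodes of the track in its layer. Early and late nodes are called **pins**. A track has at most $b$ nodes of each kind.

These notions say where tracks can be spliced. Leaving a track at a node that is not early preserves the support of its previous jumps. A jump into a node that is not late is supported. In a route, the source of a jump is never early and its target is never late.

### A. Rails

Call the free layers other than layer 1 **inner**. The first lemma says that in each inner layer, routes either can be kept apart or all cross several common paths.

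Lemma 3: There is a constant $c$ such that, if $\tau(D)\ge n^c$, there are a number $\theta\ge1$, families of routes $\mathcal Q_1,\dots,\mathcal Q_n$, and a division of the inner layers into **light** and **heavy** layers, with the following properties.

1) $\tau(\mathcal Q_l)\ge n^2\theta$ for every $l$.
2) Let $Q\in\mathcal Q_l$ and $l'\ne l$. For each light layer, the members of $\mathcal Q_{l'}$ that share a node of that layer with $Q$ form a family with $\tau<\theta$.
3) Each heavy layer contains $K+1$ disjoint paths, called **rails**. No pin of a route in any $\mathcal Q_l$ has its resource on a rail. Each rail contains disjoint subpaths indexed by $1,\dots,n$, called **windows**, and every member of $\mathcal Q_l$ has a node in window $l$ of every rail.

Proof: Put
$$B=2b+K+1,\qquad\Lambda=2n^2(4n)^{rB},\qquad\theta_p=\Lambda^{rB+1-p},$$
and choose $c$ so that $n^c\ge\theta_0$. Consider sets of $p$ node-disjoint paths, each inside an inner layer and with at most $B$ in any layer. Call such a set *good* if the routes having a node on all $p$ paths form a family with $\tau\ge\theta_p$. The empty set is good. Take a good set with $p$ maximum, and put $\theta=\theta_{p+1}$. Call an inner layer heavy if it contains $B$ of the paths, and light otherwise.

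The pins of a route use at most $2b$ resources, so they avoid $K+1$ paths in each heavy layer. At the cost of dividing $\tau$ by $2^{rB}$, we may assume that these paths are the same for all routes in the family. They are the rails.

We obtain the windows by the moving-knife procedure [DS61]. Suppose $n$ families each have $\tau\ge ny$, for a positive integer $y$, and all their members have a node on a path $\sigma$. Let a family value a subpath by the $\tau$ of its members that have a node on it. Repeatedly cut off the shortest initial part of what remains of $\sigma$ that some unserved family values at $y$ or more, and give it to that family. One node adds at most one to a value, so every unserved family values this part at no more than $y$. By subadditivity, all families are served.

Start with $n$ copies of our family. Apply the procedure to each of the $p$ paths in turn, and restrict each family to the routes meeting its window. Each application divides the lower bound on $\tau$ by at most $2n$. We obtain families $\mathcal Q_l$ with $\tau\ge2n^2\theta$.

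By the maximality of $p$, we have the following fact. If a path in a light layer is node-disjoint from the $p$ windows of index $l$, then the members of $\mathcal Q_l$ having a node on it form a family with $\tau<\theta$.

Delete from each $\mathcal Q_l$ the routes having a node in a light-layer window of another index. By the fact, this lowers $\tau$ by at most $rBn\theta\le n^2\theta$. Properties 1 and 3 follow. Property 2 follows by applying the fact, for index $l'$, to the part of $Q$ in the light layer. ■

### B. Linking Paths Online

We will reroute parts of a route without running into the rest of it. The point where a new path joins the route must be known before later routes are chosen. The next lemma provides this. It uses the standard relation between minimum separators and the matroid of linkable sets (see, for example, [KW12]).

Lemma 4: Let $H$ be a directed graph with a set $T_H$ of terminals. There is a procedure that works in rounds and maintains a node set $Z$, of size at most $(b+2)i$ after $i$ rounds. In each round it receives:

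- distinct nodes $w_1,\dots,w_p$, where $w_1,\dots,w_m$ is a path in $H-Z$ starting in $T_H$;
- a set $F\subseteq\{w_{m+1},\dots,w_p\}$ with $|F|\le b$.

It immediately announces an index $h\ge m$ with $w_h\notin F$. After the last round it supplies, for each round, a path from $T_H$ to $w_h$ that avoids $w_{h+1},\dots,w_p$. No node lies on more than two of these paths.

Proof: Let $\rho(Y)$ be the maximum number of disjoint paths from $T_H$ to $Y$. This is the rank function of a matroid. By Menger's theorem, it is also the minimum size of a node set meeting all such paths. Let $Z(Y)$ be a minimum separator between $T_H$ and the matroid closure of $Y$, and let $N(Y)$ be the set reachable from $T_H$ in $H-Z(Y)$. Then $|Z(Y)|=\rho(Y)$, and $N(Y)$ is exactly the complement of the closure of $Y$. In particular, $N(Y)$ shrinks as $Y$ grows.

Maintain a set $Y$, initially empty, and let $Z=Z(Y)$. In a round, put $Y'=Y\cup F\cup\{w_m\}$.

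- If some $w_g$ with $g>m$ lies in $N(Y')$, take the largest such $g$. Announce $h=g$.
- Otherwise, take the largest $g\le m$ with $w_g\in Z(Y')$. It exists because $w_m\in Y'$. Announce $h=m$.

In both cases $w_h\notin F$ and $w_g\in N(Y)$. Put $Y^+=Y'\cup\{w_g\}$ and $Z^+=Z(Y')\cup\{w_g\}$. Then $Z^+$ is a minimum separator between $T_H$ and $Y^+$. No node after $w_g$ in the list is reachable from $T_H$ in $H-Z^+$. For indices above $m$ this follows from the choice of $g$. For the others it follows because $w_m$ would otherwise be reachable.

Extend the current basis of $Y$ first by $w_g$, and then to a basis of $Y^+$. Replace $Y$ by $Y^+$. This adds at most $b+2$ nodes to $Y$.

At the end, link $T_H$ to the final basis by disjoint paths. For a given round, the $|Z^+|$ paths ending in its basis of $Y^+$ each contain exactly one node of $Z^+$. The path to $w_g$ therefore meets $Z^+$ only at its end, and so avoids all nodes after $w_g$ in the list.

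In the second case, extend this path along $w_g,\dots,w_m$. This segment lies in $N(Y)\setminus N(Y^+)$, for the sets of that round. The segments added for different rounds are thus disjoint, and each node is used at most twice. ■

### C. Routes with Few Beginnings

Suppose $D$ has a free layer, and let $\alpha$ be the first one. For a track starting in $T$, its **stem** is its part before layer $\alpha$, and its **arm** is its part in layer $\alpha$. The stem is empty if $\alpha=1$.

Lemma 5: Given the conclusion of Lemma 3, there are a set $\mathcal P$ of at most $n$ tracks from $T$ with nonempty arms, and a family $\mathcal R$ of routes with $\tau(\mathcal R)=\Omega(n)$. Each $R\in\mathcal R$ is assigned a track $P(R)\in\mathcal P$, and the following hold.

1) No node is on more than two tracks of $\mathcal P$, and no track of $\mathcal P$ uses a resource of another's stem.
2) $R$ begins with the stem and first arm node of $P(R)$. After its stem, it uses no resource of any stem of $\mathcal P$.
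3) If layer $\alpha$ is not heavy, the arm of $R$ is an initial part of the arm of $P(R)$, and no late node of $R$ beyond layer $\alpha$ has its resource on the arm of $P(R)$.

Proof: Let $j$ be the first heavy layer, if there is one.

*Step 1: Choosing routes.* We run several copies of Lemma 4, identifying the nodes of a layer with their resources and adding missing resources as isolated nodes. If layer 1 is free, one copy runs on that layer, with terminals $T$. If $j$ exists, one copy runs for each of its $K+1$ rails. The graph of that copy is layer $j$ with its arcs reversed. It has a new terminal $t_l$ for each $l$, with arcs to all nodes in window $l$ of the rail.

In each round, choose an unused index $l$ such that no current set $Z$ contains $t_l$. This is possible for at least $n/(b+3)$ rounds, since only one rail copy will be called in each round. Choose $Q\in\mathcal Q_l$ that

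- avoids the resources in the current sets $Z$;
- avoids the resources of the pins of previously chosen routes;
- shares no light-layer node with a previously chosen route.

The excluded members of $\mathcal Q_l$ have $\tau=O(n\theta)$, so such a $Q$ exists.

Let $U$ be the part of $Q$ before layer $j$, or all of $Q$ if there is no heavy layer. If layer 1 is fixed, put $U'=U$.

If layer 1 is free, call its copy of Lemma 4 on the distinct resources of $U$, in order. The initial path is the arm of $U$. The set $F$ consists of the subsequent resources whose last node in $U$ is late. Let $U'$ follow the path eventually supplied, and then continue along $U$. It continues from $(w_m,1)$ if $h=m$. If $h>m$, it jumps to the last node of $U$ with resource $w_h$.

In either case $U'$ is a track with supported jumps, and its early nodes are known in the current round. All but at most $K$ of them are early nodes of $Q$. If there is no heavy layer, the round produces the route $P=U'$.

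Otherwise, one of the $K+1$ rails of layer $j$ avoids the resources of all early nodes of $U'$. Call the copy for that rail, with these resources as $F$. The input path starts at $t_l$, enters window $l$ at a node of $Q$, and follows $Q$ backward to its first node $u$ in layer $j$. This path avoids $F$, because its only possible common resource with $U$ belongs to a jump into $u$, whose source is not early in $U'$. List the nodes of $F$ after the path, so that $h=m$.

Reversing the supplied path and dropping its terminal gives a path in layer $j$ from $u$ to some window, avoiding $F$. If it shares a resource with $U'$, jump to it from the first such node of $U'$, which is not early. Otherwise, join it to $U'$ by the arc of $Q$ into $u$. This gives a track $P$ from $T$ to a window. All its jumps are supported, except possibly a jump into layer $j$. Its early nodes before layer $j$ have no resource on the chosen rail.

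*Step 2: Thinning.* Each node lies on at most two of the tracks produced. For fixed and light layers this follows from the choice of $Q$. For a free layer 1 it follows from Lemma 4. The same is true for layer $j$ once we retain only the tracks assigned to the most frequently chosen rail $\sigma$, which we now do. Each resource then lies on at most $2r$ tracks.

If $j$ exists, each terminal was used at most twice. Discard at most half the tracks so that the rest end in distinct windows of $\sigma$.

A stem meets at most $2r^2$ tracks. We can therefore retain a constant fraction of the tracks such that none meets another's stem. This gives a set $\mathcal P$ of size $\Omega(n)$ satisfying property 1. If there is no heavy layer, take $\mathcal R=\mathcal P$, and the proof is complete.

*Step 3: Completing the tracks.* Put $\lambda=2r(b+K)+1$. Order $\mathcal P$ by the positions of its final windows on $\sigma$. Form consecutive groups of $\lambda+1$ tracks, ignoring a remainder. Each group spans a stretch of $\sigma$ from its first window through its last, and these stretches are disjoint.

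There are $\Omega(n)$ groups. A resource meets the tracks or stretch of at most $2r+1$ of them. Hence, for some constant $\eta>0$, every set $X$ of at most $\eta n$ resources misses the tracks and stretch of some group. We construct a route avoiding $X$ and satisfying properties 2 and 3. Taking $\mathcal R$ to consist of these routes proves the lemma.

Let $l$ index the last window of the group, and let $z$ be the first node of that window. For each of the first $\lambda$ tracks $P$ in the group, let $p(P)$ be the last node of $\sigma$ before $z$ whose resource is on $P$. This node lies in the stretch.

Choose a member of $\mathcal Q_l$ that avoids $X$, the resources of all early nodes of $\mathcal P$, and the resources of the next $K$ nodes of $\sigma$ after each $p(P)$. These are $O(n)$ resources, so the choice is possible. Let $S$ be a suffix of this route starting in window $l$. Let $q$ be the first node of $\sigma$, from $z$ onward, whose resource is on $S$.

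By the choice of $\lambda$, one of the first $\lambda$ tracks avoids the resources of the late nodes of $S$ and of the $K$ nodes of $\sigma$ preceding $q$. Call it $P$. (Near an end of $\sigma$, use as many of the $K$ nodes as exist.)

Suppose first that $P$ and $S$ share a resource. Take the first node of $P$ with such a resource, and splice it to the last node of $S$ with that resource. The former is not early and is in a layer at most $j$. The latter is not late and is in a layer at least $j$. So the two nodes either coincide or are joined by a supported jump, and we obtain a route $R$.

Suppose instead that $P$ and $S$ share no resource. We choose a subpath $\sigma[p',q']$ of the stretch as follows.

- If $P$ has a resource on $\sigma[z,q]$, let $p'$ be the last such node, and put $q'=q$.
- Otherwise, put $p'=p(P)$, and let $q'$ be the next node of $\sigma$ whose resource is on $S$.

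The interior of this subpath avoids both $P$ and $S$. It has more than $K$ arcs, by the choice of $P$ in the first case and of $S$ in the second.

Follow $P$ until it first uses the resource of $p'$. Then follow $\sigma[p',q']$, and then follow $S$ from its last use of the resource of $q'$. The node at which we leave $P$ is either $p'$ itself or a node in an earlier layer that is not early. The node at which we enter $S$ is not late, because pins of routes in $\mathcal Q_l$ avoid $\sigma$. The rail subpath supports any jump into layer $j$. So we again obtain a route $R$.

Put $P(R)=P$. The route avoids $X$. Property 2 holds because $\sigma$ and $S$ avoid all stems, and $P$ satisfies property 1.

For property 3, suppose $\alpha<j$. The arm of $R$ then comes from $P$. A late node of $R$ in its part from $S$ is late in $S$, so its resource is not on $P$. The nodes of the rail subpath after $p'$ also have no resource on $P$. Any other node of $R$ beyond layer $\alpha$ that has its resource on the arm of $P$ is the target of a jump, and hence is not late. ■

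### D. Simplifying the Graph

If $D$ has $f$ free layers, define its **rank** to be $2f-1$ when layer 1 is free, and $2f$ otherwise.

Lemma 6: If $D$ has positive rank and $\tau(D)\ge n^c$, there is a layered constraint graph $D'$ of smaller rank, with at most $r+K$ layers, such that
$$\tau(D')\ge n^{1/3}\qquad\text{and}\qquad\nu(D')\le2\nu(D).$$

Proof: Apply Lemmas 3 and 5.

*Case 1: Layer $\alpha$ is heavy.* Then $\alpha>1$. Form $D'$ by deleting the layers before $\alpha$ and all resources of stems of $\mathcal P$. Its start nodes are the first nodes of the arms of $\mathcal P$. The rank drops by one.

By property 2 of Lemma 5, each member of $\mathcal R$ has a suffix that is a route of $D'$. Hence $\tau(D')=\Omega(n)$. Disjoint routes of $D'$ extend by distinct stems to disjoint routes of $D$.

*Case 2: Layer $\alpha$ is not heavy.* We will contract initial parts of the arms of $\mathcal P$ to single resources.

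For $R\in\mathcal R$, call the arm of $P(R)$ its *own* arm. The resources of its late nodes beyond layer $\alpha$ lie on at most $2b$ arms, and its own arm is not among them. A uniformly random set of arms includes its own arm and excludes these others with probability at least $2^{-2b-1}$. There are $n^{O(1)}$ possible such requirements, so some collection of $O(\log n)$ sets satisfies them all.

By subadditivity, there are a set $I$ of arms and a subfamily $\mathcal R_I$ with
$$\tau(\mathcal R_I)=\Omega(n/\log n) \tag{2}$$
such that each $R\in\mathcal R_I$ has its own arm in $I$, and its late nodes beyond layer $\alpha$ avoid all resources of arms in $I$.

*Candidate graphs.* Suppose an initial part $A_l$, possibly empty, has been chosen for each arm $l\in I$. Define a graph $D_i$ for each free layer $i\ge\alpha$. In each of them, delete the resources of all stems of $\mathcal P$ and all parts $A_l$. Add a new fixed first layer, with one start node and one new resource $l$ for each $l\in I$.

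- In $D_\alpha$, the new layer is followed by layers $\alpha+1,\dots,r$. There is an arc from $l$ to a node of layer $\alpha+1$ if $D$ has an arc to that node from $A_l$.
- For $i>\alpha$, the new layer is followed by $K$ copies of layer $i$, and then by layers $i+1,\dots,r$. The first $K-1$ copies are fixed, and the last is the free layer $i$ itself. Each arc inside layer $i$ gives an arc from each copy to the next. There is an arc from $l$ to the first copy of $y$ if layer $i$ of $D$ has an arc $(v,i)\to y$ with $v$ a resource of $A_l$.

Every $D_i$ has smaller rank than $D$ and at most $r+K$ layers.

We claim that $\nu(D_i)\le2\nu(D)$. A route of $D_i$ starting at $l$ specifies an exit node on $A_l$ and a continuation in $D$. The continuation begins with an arc if $i=\alpha$, and with a supported jump otherwise. Given $k$ disjoint routes of $D_i$, take the corresponding $k$ arms up to their exit nodes. Each node lies on at most two of them. By Menger's theorem, their union contains at least $k/2$ disjoint paths from first nodes to exit nodes. Attach a corresponding stem before each path and a corresponding continuation after it. The stems are disjoint from one another and from the arms, and the continuations avoid the stems and all the $A_l$. This gives disjoint routes of $D$ and proves the claim.

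Call $R\in\mathcal R_I$ *active* if its last node in layer $\alpha$, or some later node, has its resource on some $A_l$. The last such node is its *contact*, and the part after the contact is its *tail*. A route is active whenever its own arm has been chosen in full.

A contact in layer $\alpha$ is followed by an arc to layer $\alpha+1$. A contact in a later layer is not late, by the choice of $I$, so it is followed by $K$ arcs in a free layer. We conclude:

(∗) If an active route has its contact in layer $i$, and the resource of the contact is on $A_l$, then $l$ followed by the tail is a route of $D_i$.

*Choosing the parts.* We use a process modeled on deferred acceptance [GS62]. Put $g=n^{1/3}$, and start with every $A_l$ empty. If at any time some $D_i$ has $\tau(D_i)\ge g$, we are done.

Otherwise, let $X$ be the union of one minimum cut from each current $D_i$, so that $|X|<rg$. If some arm $l\notin X$ has not been chosen in full, extend $A_l$ by one node, and repeat with the new graphs.

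Suppose that this process ends without success, with a final set $X^*$. Every incomplete arm belongs to $X^*$. For each arm $l\in X^*$ with $A_l$ nonempty, let $X_l$ be the set $X$ used at its last extension. Thus $l\notin X_l$. Let $W$ consist of:

- the resources of $D$ in $X^*$ and in these sets $X_l$;
- the first resource of every arm $l\in X^*$;
- the last resource of every nonempty $A_l$ with $l\in X^*$.

Then $|W|=O(g^2)$. We show that $W$ meets every $R\in\mathcal R_I$.

If the own arm of $R$ is incomplete, its first resource is on $R$ and in $W$. Otherwise $R$ is active. Let the resource of its contact be on $A_l$. If $l\notin X^*$, then $X^*$ meets the tail by (∗). If $l\in X^*$ and the contact uses the last resource of $A_l$, that resource is in $W$.

In the remaining case, the resource of the contact was already on $A_l$ just before its last extension. All parts only grow, so $R$ was active at that time, with the same contact and tail. Since $l\notin X_l$, statement (∗) shows that $X_l$ meets the tail.

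Hence $\tau(\mathcal R_I)=O(n^{2/3})$, which contradicts (2). The process must therefore find a suitable $D'=D_i$. ■

Proof of Theorem 3: Fix $K$ and use induction on the rank, for all $r$ simultaneously. At rank zero, every route has at most $r$ resources. A maximal disjoint family then gives $\tau(D)\le r\nu(D)$.

At positive rank, the induction hypothesis supplies constants $C',d'$ for all graphs of smaller rank with at most $r+K$ layers. Let $n$ be the least integer that is sufficiently large for the preceding lemmas and satisfies
$$n^{1/3}>C'(2\nu(D))^{d'}.$$
If $\tau(D)\ge n^c$, Lemma 6 contradicts the induction hypothesis. So $\tau(D)<n^c$, which is bounded by a polynomial in $\nu(D)$. Since $\nu(D)=0$ implies $\tau(D)=0$, the bound has the required form. ■

Proof of Theorem 1: The inequality $\nu\le\tau$ is immediate. The upper bound in the first part follows from Lemma 2 and Theorem 3. The second part is Theorem 2. ■

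## VI. Discussion

Condition (1) is easy to apply. Every policy closed under deleting letters allows shortcuts, and this includes valley-free routing. The class is considerably larger, however. It contains every finite policy. It also contains policies such as $a^*(bb^++\varepsilon)c^*$, for which removing the loops from a compliant walk can destroy compliance [BBG13].

The two models give different classifications. The mandatory-peering policy $u^*pd^*$ allows shortcuts in the link model but not in the node model. Over an alphabet $\Sigma$ with at least two letters, the waypoint policy $\Sigma^*a\Sigma^*$ fails in both. For a policy that fails, Theorem 2 shows that no lower bound on the minimum cut can guarantee even one disjoint backup route.

The result has three restrictions. First, resources have unit capacity. Second, in the link model the two directions of a physical connection count as separate links, so the theorem does not classify link-disjoint routing in undirected networks. Third, the proof is existential: it evaluates $\tau$ on arbitrary families of routes, and does not give an efficient approximation algorithm. The constants $C,d$ depend only on the number of states of the policy, but the exponent obtained is large.

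## VII. Conclusions and Future Work

For loop-free routes in directed networks, a finite-state policy either preserves Menger's theorem up to a polynomial, or permits arbitrarily large minimum cuts with no two disjoint routes. The deciding property is the one that also governs the complexity of finding a single route.

It remains open whether the polynomial can always be made linear, and whether a constant fraction of the maximum number of disjoint routes can be found in polynomial time for every policy that allows shortcuts.
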